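\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xd}{x^{\dagger}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Distributed Optimization Subject to Multiple Local Constraints Under Necessary and Sufficient Conditions on Connectivity and Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the minimization of a sum of $N$ private convex functions under private inequality and set constraints. Liu, Yu, Wen and Zheng solved this problem, at the rate $\mathcal{O}(\ln t/\sqrt{t})$, over unbalanced digraphs that are jointly strongly connected on every window of a fixed length $H$. Here the window is removed. A deterministic algorithm for anonymous agents is shown to converge whenever every agent can reach every other one infinitely often. It tolerates asynchrony and unbounded delays, needs no smoothness and no global knowledge of the network, and works with any message budget that tends to infinity, however slowly. The conditions on the connectivity and on the budget are both proved necessary. With a logarithmic budget, the error eventually decays geometrically in the number of times that information has crossed the network. When a window $H$ exists, this is a linear rate whose exponent is of order $1/(NH)$ in fixed dimension, which is optimal up to a factor $\log(NH)$.
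\end{abstract}

\begin{IEEEkeywords}
Convex optimization, anonymous networks, time-varying digraphs, unbounded intercommunication intervals, local constraints.
\end{IEEEkeywords}

\section{Introduction}

Networks of sensors, vehicles or processors often have to agree on a decision that minimizes their total cost and respects the constraints of every member. Their links may be one-way and may disappear for long stretches of time. A basic question is how little communication still allows the problem to be solved exactly.

Projected subgradient methods for balanced graphs were given in \cite{NOP}. Time-varying unbalanced graphs were treated in \cite{NO} without constraints, and private set constraints were treated in \cite{MA} on a fixed digraph. Liu, Yu, Wen and Zheng \cite{LYWZ} combined private inequality constraints, private set constraints and time-varying unbalanced graphs. Their Theorem~1 gives convergence to a common optimal solution, and their Theorem~2 gives a bound of order $\ln t/\sqrt t$ for suitable step-sizes. For strongly convex costs, an error $\mathcal{O}(1/k^2)$ after $\mathcal{O}(k\log k)$ rounds is obtained in \cite{HA}, and a linear rate is obtained in \cite{ADGN} when the constraint set is common. Optimal dimension-free rates for unconstrained nonsmooth problems on balanced networks are found in \cite{KBGF}. Table~\ref{tab} compares the closest results.

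\begin{table}[t]
\centering
\caption{Constrained Optimization Over Time-Varying Digraphs}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Reference & Costs & Constraints & Connectivity & Messages & Rate\\
\hline\hline
\cite{LYWZ} & private, smooth & private & uniform & real & sublinear\\
\cite{HA} & private, strongly convex sum & private & uniform & real & sublinear\\
\cite{ADGN} & private, smooth, strongly convex & common & every round & real & linear\\
\cite{BNA} & common, linear & private & recurrent & real & ---\\
This paper & private, convex & private & recurrent & finite & eventually geometric\\
\hline
\end{tabular}
\end{table}

All of these works bound the time that the network needs to become connected. On digraphs this matters: without such a bound, even the usual consensus iteration can fail \cite{Moreau}. Push-sum averaging is known to tolerate intervals that grow logarithmically \cite{OPS}. The weakest reasonable condition, called recurrent connectivity below, asks only that the union of all future graphs be strongly connected at every time. It suffices for the cutting-plane consensus method of \cite{BNA}, where the cost is linear and common to all agents. The epigraph reformulation of private costs, however, needs one labeled coordinate per agent.

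A separate line of work computes averages of fixed inputs in anonymous networks by exchanging history trees \cite{DV22}. It covers directed and asynchronous networks \cite{Vig,DV26}, with messages that grow polynomially with time. Bounded messages suffice on undirected networks that are always connected \cite{DV24}.

This paper determines when the problem of \cite{LYWZ} can be solved by agents that, as there, have no identifiers and know only their own data and out-degrees. First, convergence is proved under recurrent connectivity, with asynchronous agents, unbounded delays, nonsmooth data and unbounded sets. Second, the number of bits in a message may be limited by any function that tends to infinity. Third, the rate is geometric in the number of completed information periods, with an exponent that depends on the dimension alone. Finally, converse results show that neither the connectivity condition nor the growth of the budget can be relaxed, that the constraint qualification cannot be dropped, and that the dependence of the exponent on the network is nearly optimal. The costs of this generality are listed in Remark~\ref{rem:cost}.

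Several known ideas are used. Recovering the sizes of classes of indistinguishable agents from linear balance equations is the method of \cite{DV22,Vig}. The new point here is that the histories can be disclosed arbitrarily slowly, while an unending optimization, which itself alters those histories, runs on top of them. Phases are aligned as in a synchronizer \cite{Awe}. Cutting planes with finite messages go back to \cite{TL}, and a bit count logarithmic in the accuracy is known when the agents share a blackboard \cite[Theorem~1.13]{GLP}. The self-contained variant below uses zooming quantization \cite{BL}, gradient tracking, penalties and Tikhonov regularization. The converse results use symmetry arguments \cite{Ang} and resisting oracles \cite{NY}.

Section~\ref{sec:pre} fixes the communication model. Section~\ref{sec:main} contains the problem, the algorithm and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} concludes, and the Appendix proves the lemmas.

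\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The norm is Euclidean, $\B$ is the closed unit ball of $\R^n$, and $P_Y$ is the projection onto a closed convex set $Y$. We write $\partial h$ for the subdifferential of $h$ and $a^+=\max\{a,0\}$. A bar denotes the mean over the agents, as in $\bar y=\frac1N\sum_i y_i$.

\subsection{Graph Theory}

Time $t=0,1,\dots$ is an index that the agents cannot see. At each time, some of the agents perform a \emph{step}, and every agent performs infinitely many steps. In its $s$-th step, an agent reads a multiset of incoming words, computes, and broadcasts one binary word of at most $b(s)$ bits. The function $b$ is the \emph{budget}. The network passes copies of the word to some other agents and then tells the sender the number of copies. Each copy is read once, in a step of its recipient at a later time. The choice of active agents, recipients and delays is the \emph{schedule}. All agents run the same deterministic program.

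A \emph{chain} is a sequence of steps in which any two consecutive members are either successive steps of one agent, or the sending and the reading of a copy. Agent $j$ \emph{reaches} agent $i$ in a time interval if a chain within that interval leads from a step of $j$ to a step of $i$. A single step counts as a chain. Put $t_0=0$, and let $t_{q+1}$ be the least time such that every agent reaches every agent in $[t_q,t_{q+1})$. These intervals are the \emph{periods}, and
\[
D(t)=\max\{q: t_q\le t\}
\]
counts them.

In a \emph{synchronous} schedule, all agents are active at all times, and the copies sent at time $t$ follow the edges of a digraph $\mathcal{G}(t)$ and are read at time $t+1$. Then $D(t)\to\infty$ if and only if $\bigcup_{r\ge t}\mathcal{G}(r)$ is strongly connected for every $t$. The schedule is \emph{$H$-uniform} if the union of any $H$ consecutive graphs is strongly connected, which is the setting of \cite{LYWZ}. In that case, information gains a new holder every $H$ rounds until all agents have it, so
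\begin{equation}\label{eq:unif}
D(t)\ge\lfloor t/(NH)\rfloor .
\end{equation}

\subsection{Useful Lemmas}

Let $\beta=1/(20n)$. A \emph{localizer} is a triple $(K,c,A)$ in which $K$ is a convex body, $A$ is an invertible matrix and $K\subseteq c+A\B$. The next lemma restates the shallow-cut ellipsoid method \cite{GLS} and the approximate center-of-gravity method \cite{BV}.

\begin{lemma}\label{lem:cut}
For each of $\kappa=6n^2$ (ellipsoids) and $\kappa=4n$ (centers of gravity), there is a family of localizers with the following properties.
\begin{enumerate}[(a)]
\item For every $\Lambda>0$, it has a member $(\Lambda\B,0,A)$ with $\|A\|\le2n\Lambda$.
\item A deterministic rule, the \emph{cut} with a vector $u\ne0$, maps any member $(K,c,A)$ to a member $(K_+,c_+,A_+)$ such that
\begin{gather*}
K_+\supseteq\{x\in K: u^TA^{-1}(x-c)\le\beta\|u\|\},\\
\vol K_+\le e^{-n/\kappa}\vol K,\qquad \|A_+^Tv\|\le2\|A^Tv\|\quad\text{for all }v.
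\end{gather*}
\end{enumerate}
\end{lemma}

One of the two families is fixed from now on. The first needs only rank-one matrix updates. The second gives a better rate but needs the moments of convex bodies.

\section{Main Results}\label{sec:main}

\subsection{Problem Formulation}

The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ x\in X_i,\ \ i=1,\dots,N.
\end{equation}
In one step, agent $i$ may query one point $x$. It obtains a subgradient of $f_i$, the value and a subgradient of $g_i$, and $P_{X_i}(x)$. Infeasibility is measured by
\[
V_i(x)=\dist(x,X_i)+g_i^+(x),\qquad V=\sum_iV_i .
\]
One query yields a subgradient of $V_i$.

\begin{assumption}\label{as:cvx}
The functions $f_i,g_i:\R^n\to\R$ are convex, the sets $X_i$ are closed and convex, and the optimal set $X^*$ is nonempty.
\end{assumption}

Let $f^*$ be the optimal value and $\xd$ the point of least norm in $X^*$. Fix $M\ge1+\|\xd\|$ that bounds the subgradients of all $f_i$ and $V_i$ on $(1+\|\xd\|)\B$. Some of the conclusions need a constraint qualification.

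\begin{assumption}\label{as:pen}
There is $\lambda\ge0$ such that $f(x)+\lambda V(x)\ge f^*$ for all $x\in\R^n$.
\end{assumption}

The agents know none of $N$, $M$ and $\lambda$.

\begin{remark}
Assumption~\ref{as:pen} holds if some point of $\bigcap_i\operatorname{relint}X_i$ satisfies all inequalities strictly: take $\lambda$ above the multipliers and the norms of the normal vectors in the optimality conditions.

It also follows from the error bound \cite[Proposition~1]{LYWZ}, on which both theorems of that paper rest. That bound gives $\dist(x,X_0)\le RV(x)$ on $X_1$, where $X_0$ is the feasible set. (Two tangent discs show that it is an extra hypothesis and not a consequence of compactness.) Apply it at $P_{X_1}(x)$, and use $\|x-P_{X_1}(x)\|\le V(x)$ and the local Lipschitz continuity of $V$. This gives $\dist(x,X_0)\le R'V(x)$ near $\xd$. As $f$ is locally Lipschitz, $\xd$ is a local, hence global, minimizer of $f+\lambda V$ for large $\lambda$.
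\end{remark}

\subsection{Algorithm Development}

Anonymous agents may behave identically forever, in which case they cannot be told apart. The algorithm therefore looks for the groups of identically behaving agents and their relative sizes, and treats each group as one participant in a cutting-plane method. A word consists of a \emph{header}, which serves the first task, and a \emph{payload}, which serves the second.

\emph{1) Identification.} The \emph{record} $R_i$ of agent $i$ is an infinite sequence. Its $s$-th entry describes the $s$-th step: the words read, the word sent, the number of copies, and the triple (census, phase, report) defined below if a report was issued. Each entry is a finite object. Let $R_i[\ell]$ denote the prefix of length $\ell$.

Agent $i$ keeps a finite tree $\T_i$ of record prefixes, its own and those it has heard of. Its \emph{header of level $\ell$} is the pair formed by $R_i[\ell]$ and the set of nodes of $\T_i$ of length at most $\ell$.

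In step $s$, the agent finds the least $\ell$ such that every node of $\T_i$ of length at least $\ell$ has at most one child. The nodes of length $\ell$ are the \emph{names}. Each name $a$ has a unique longest extension $\hat R_a$ in $\T_i$. Call a word an \emph{$(a,L)$-word} if its header has a level in $[\ell,L]$ and a first component that begins with $a$. Let $\sigma_a(L)$ be the number of copies of $(a,L)$-words sent according to $\hat R_a$, and let $\rho_{a'a}(L)$ be the number of $(a,L)$-words read according to $\hat R_{a'}$. The agent seeks the least $L\in[\ell,s]$ for which the system
\begin{equation}\label{eq:bal}
\pi_a\sigma_a(L)=\sum_{a'}\pi_{a'}\rho_{a'a}(L)\ \text{ for all names }a,\qquad\sum_a\pi_a=1
\end{equation}
has a unique solution and this solution is positive. The list of names, in a fixed order, with their \emph{shares} $\pi_a$ is its \emph{census}, and $R_i[\ell]$ is its own name. If $\ell\ge s$ or no such $L$ exists, it has no census in this step.

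\emph{2) Optimization.} Each census has its own \emph{run}, which the agent suspends when it drops that census and resumes if it adopts it again. A run consists of \emph{phases} $k=1,2,\dots$, grouped into \emph{stages} $p=1,2,4,8,\dots$. Stage $p$ uses
\begin{equation}\label{eq:F}
F_i(x)=f_i(x)+4^pV_i(x)+2^{-p}\|x\|^2,\qquad F=\frac1N\sum_iF_i,\qquad\Lambda=8^p .
\end{equation}
It starts from the localizer of Lemma~\ref{lem:cut}(a), the scale $\Delta=\Lambda^3$ and the point $z=0$. Let $\delta=\beta/8$, and let $Q$ round each coordinate to a nearest multiple of $\delta/n$, so that $\|Q(v)-v\|\le\delta$.

On entering a phase, an agent $i$ with name $a$ computes $w_i\in\partial F_i(c)$. In the first phase of a stage, it also sets $y_i=r_i=w_i$. It forms
\[
d_i=\frac{A^T(w_i-y_i)}{\Delta},\qquad v_i=d_i+\frac{A^Tr_i}{\Delta},\qquad\vartheta_a=\frac4{\beta\pi_a},
\]
and issues a \emph{report}, which is a flag together with a vector:
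\begin{equation}\label{eq:rep}
\big(1,\,Q(d_i/\|d_i\|)\big)\ \text{ if }\|d_i\|\ge\vartheta_a,\qquad\big(0,\,Q(v_i)\big)\ \text{ otherwise.}
\end{equation}
To keep reports short, $Q(v_i)$ is replaced by $0$ if $\|v_i\|>1+\vartheta_a$.

The agent completes the phase once it holds a report of that phase for every name. Let $u_{a'}$ be the vector reported for the name $a'$, and let $\bar u=\sum_{a'}\pi_{a'}u_{a'}$. One of three updates is made.
\begin{enumerate}[(U1)]
\item If some flag is $1$, cut with the vector of the first such name, and double $\Delta$.
\item If all flags are $0$ and $\|\bar u\|>1/4$, cut with $\bar u$, and double $\Delta$.
\item Otherwise, set $z\leftarrow c$, $y_i\leftarrow w_i$ and $r_i\leftarrow\Delta A^{-T}(v_i-u_a+\bar u)$, and then halve $\Delta$.
\end{enumerate}
The stage ends, with \emph{result} $z$, as soon as $\Delta\le1/\Lambda$ or it has used $20\kappa p$ phases.

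The vectors $r_i$ redistribute the subgradients $y_i$ so that all of them are small, much as tracking variables do. Update (U1) rests on the fact that a local subgradient which is too large to be reported accurately already defines a valid cut.

\emph{3) The complete step.} In its $s$-th step, agent $i$ acts as follows.
\begin{enumerate}[(S1)]
\item It adds $R_i[s-1]$ and all prefixes in the headers just read to $\T_i$, and computes its census $\C$. If there is none, it goes to (S4) with no payload.
\item It stores the reports in those payloads just read that are tagged with $\C$.
\item Let $k$ be its phase in the run of $\C$, with $k=0$ for a new run. If $k=0$, or if it can now complete phase $k$, it does so, enters phase $k+1$, and issues and stores its report.
\item It broadcasts the header of the largest level below $s$ that fits in $b(s)/2$ bits, if there is one. It appends the payload if this fits in $b(s)/2$ bits. The payload lists $\C$, the current phase number, and the stored reports of the current and the preceding phase.
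\end{enumerate}
Conflicts between stored reports are settled by any fixed rule. We use a self-delimiting code with constant-factor overhead, in which a phase number $k$ takes $2\log_2k+\mathcal{O}(1)$ bits. The \emph{estimate} $x_i(t)$, taken just before time $t$, is the result of the last completed stage in the run of the agent's current census. It is $0$ if there is no such result.

For synchronous schedules there is also a \emph{short version}. It sends the phase number modulo $3$, and a reader in phase $k$ decodes it as an element of $\{k-1,k,k+1\}$.

\subsection{Main Theorems}

\begin{assumption}[recurrent connectivity]\label{as:con}
$D(t)\to\infty$ as $t\to\infty$.
\end{assumption}

The first theorem strengthens \cite[Theorem~1]{LYWZ}.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:cvx} and~\ref{as:con} hold, and let $b(s)\to\infty$. Then, for every agent $i$:
\begin{enumerate}[(a)]
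\item $\limsup_tf(x_i(t))\le f^*$ and $V(x_i(t))\to0$. If some $X_j$ is bounded, then $\dist(x_i(t),X^*)\to0$.
\item If Assumption~\ref{as:pen} holds as well, then $x_i(t)\to\xd$.
\end{enumerate}
\end{theorem}

The second theorem gives the rate. Put $p_0=\lceil\log_2\max\{2M^2,6n,2\lambda\}\rceil$, where $\lambda$ is read as $0$ when Assumption~\ref{as:pen} is not imposed.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:cvx} and~\ref{as:con} hold. Suppose either that $b(s)\ge5\log_2s$ for all large $s$, or that the schedule is synchronous, the short version is used and $b(s)\to\infty$. Then there is a finite $q_*$ such that, for all $i$ and all $t$ with $D(t)\ge q_*+80\kappa p_0$,
\begin{equation}\label{eq:rate}
\max\big\{f(x_i(t))-f^*,\ V(x_i(t))\big\}\le2NM^2\,2^{-(D(t)-q_*)/(80\kappa)} .
\end{equation}
Under Assumption~\ref{as:pen}, the same bound holds for $|f(x_i(t))-f^*|$. On each $H$-uniform schedule, the right-hand side is $\mathcal{O}\big(2^{-t/(80\kappa NH)}\big)$.
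\end{theorem}

The \emph{settling index} $q_*$ depends on the problem, the schedule and the budget. It becomes explicit once the agents can break symmetry.

\begin{corollary}\label{cor}
Suppose that the agents have private infinite bit strings whose prefixes of length $\ell_0\ge1$ are distinct. This holds for identifiers, and with probability at least $1-N^22^{-\ell_0}$ for fair coin flips. Let each agent use its string in place of its record and give equal shares to all names. Then Theorems~\ref{thm:1} and~\ref{thm:2} hold without any knowledge of out-degrees, even if copies are lost. Moreover, for an absolute constant $C$, if $s_0>\ell_0$ and
\[
b(s)\ge5\log_2s+CN\big(\ell_0^2+n\log_2(2nN)\big)\quad\text{for all }s\ge s_0,
\]
then one can take $q_*=s_0+1$ for every schedule.
\end{corollary}

The third theorem shows that these results are sharp. Call a problem \emph{regular} if all $f_i$ are convex with Lipschitz gradients, all $g_i\equiv-1$, and all $X_i$ are the same cube. Regular problems satisfy Assumptions~\ref{as:cvx} and~\ref{as:pen}, as well as every hypothesis that \cite{LYWZ} places on the data. An algorithm \emph{solves} a problem if all its estimates converge to optimal points.

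\begin{theorem}\label{thm:3}
The following hold for deterministic algorithms.
\begin{enumerate}[(a)]
\item On a schedule that violates Assumption~\ref{as:con}, no algorithm with finite words solves all regular problems.
\item If $b(s)\not\to\infty$, no anonymous algorithm solves all regular problems on all schedules that satisfy Assumption~\ref{as:con}. This holds even for synchronous schedules with two-way links and with $N=4$ known.
\item Let $N\ge3$, $H\ge1$ and $T=(N-2)H$. There is an $H$-uniform schedule on which every algorithm with one query per step has a regular problem with
\[
f(x_1(t))-f^*\ge\tfrac18(560\,T)^{-2\lceil t/T\rceil}\quad\text{for all }t\ge1 .
\]
This holds even with identifiers, a known schedule, unlimited messages, and queries that also return the value of $f_i$.
\item Already for $N=1$ and $n=3$, no algorithm with one query per step solves all problems that satisfy Assumption~\ref{as:cvx} with $X_1$ compact.
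\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cost}
The algorithm is meant to settle what is possible, and it is much heavier than that of \cite{LYWZ}. Agents store their whole history and compute with exact real numbers. The exponent in \eqref{eq:rate} depends on $n$. In the deterministic anonymous case, no bound on $q_*$ is claimed, so \eqref{eq:rate} improves on \cite[Theorem~2]{LYWZ} for each fixed problem and schedule as $t\to\infty$, but not uniformly over schedules. Corollary~\ref{cor} is uniform over schedules.
\end{remark}

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Road Map for Proofs of Main Theorems}

\begin{enumerate}[1)]
\item Lemma~\ref{lem:census} shows that all agents eventually hold the same, correct census.
\item Lemma~\ref{lem:prog} shows that the run of this census is consistent from its first phase on, and that it eventually gains one phase per period.
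\item Lemmas~\ref{lem:stage} and~\ref{lem:pen} show that stage $p$ of this run has error $\mathcal{O}(2^{-p})$.
\item Theorems~\ref{thm:1} and~\ref{thm:2} follow by counting phases. Theorem~\ref{thm:3} is proved independently.
\end{enumerate}

\subsection{Preparatory Works}

In this subsection, Assumptions~\ref{as:cvx} and~\ref{as:con} hold and $b(s)\to\infty$. Fix an execution. Two agents belong to the same \emph{class} if their infinite records are equal. Their functions and sets may still differ. Let $\ell^*$ be the least length at which the prefixes of different classes are distinct, and name each class by its prefix of that length. The \emph{true census} $\C^*$ lists these names, with $\pi_a$ equal to the fraction of the agents that belong to class $a$. Its run is the \emph{true run}.

\begin{lemma}\label{lem:census}
Every agent holds the census $\C^*$ in all but finitely many of its steps.
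\end{lemma}

\begin{lemma}\label{lem:prog}
The true run has the following properties.
\begin{enumerate}[(a)]
\item Any report stored for phase $k$ and name $a$ is the report that every member of class $a$ issues in phase $k$.
\item Every agent enters every phase.
\item Under the hypotheses of Theorem~\ref{thm:2}, there is $q_*$ such that, whenever $D(t)\ge q_*$, every agent holds $\C^*$ and has completed at least $D(t)-q_*$ phases before time $t$.
\end{enumerate}
\end{lemma}

By parts (a) and (b), all agents pass through the same values of $(K,c,A,\Delta,z)$ in the true run, and $\bar u$ is the exact mean of the vectors reported by the $N$ agents. Let $z_p$ be the result of stage $p$ of this run.

\begin{lemma}\label{lem:stage}
For every stage $p\ge p_0$, the function $F$ in \eqref{eq:F} satisfies $F(z_p)\le\min F+8^{-p}$.
\end{lemma}

\begin{lemma}\label{lem:pen}
Let $p\ge p_0$ be a stage and $\varepsilon_p=2NM^22^{-p}$. Then $f(z_p)-f^*\le\varepsilon_p$ and $V(z_p)\le\varepsilon_p$. Under Assumption~\ref{as:pen}, also $f(z_p)-f^*\ge-\varepsilon_p$ and $\|z_p\|^2\le\|\xd\|^2+4^{-p}$.
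\end{lemma}

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{IEEEproof}
By Lemmas~\ref{lem:census} and~\ref{lem:prog}(b), for large $t$ we have $x_i(t)=z_{p_i(t)}$ with $p_i(t)\to\infty$. The first two claims of (a) now follow from Lemma~\ref{lem:pen}. By continuity, every cluster point of $(z_p)$ is feasible and has cost at most $f^*$, so it lies in $X^*$. If some $X_j$ is bounded, then $(z_p)$ is bounded because $\dist(z_p,X_j)\to0$, and hence $\dist(z_p,X^*)\to0$.

Under Assumption~\ref{as:pen}, Lemma~\ref{lem:pen} shows that $(z_p)$ is bounded and that its cluster points have norm at most $\|\xd\|$. The only such point of the closed convex set $X^*$ is $\xd$. This proves (b).
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:2} and Corollary~\ref{cor}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
Take $q_*$ from Lemma~\ref{lem:prog}(c), and let $J=D(t)-q_*\ge80\kappa p_0$. Agent $i$ has completed at least $J$ phases, and so at least one stage. If $p$ is its last completed stage, then stage $2p$ is unfinished, so
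\[
J<20\kappa(1+2+4+\dots+2p)<80\kappa p .
\]
Thus $x_i(t)=z_p$ with $p>J/(80\kappa)\ge p_0$, and Lemma~\ref{lem:pen} gives the bounds. The last claim follows from \eqref{eq:unif}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Every class is now a single agent, so equal shares are correct and \eqref{eq:bal} is not needed. That system was the only place where out-degrees and the delivery of all copies were used. Records were otherwise used only to compare the members of a class, which is now trivial. Hence the lemmas and both theorems remain valid.

A header of level $\ell_0$ has $\mathcal{O}(N\ell_0^2)$ bits. Since $\vartheta_a=80nN$, a report has $\mathcal{O}(n\log(2nN))$ bits. By time $t_{s_0}$, each agent has made $s_0$ steps. From then on, all headers have level at least $\ell_0$ and all payloads of the true run fit. The next period delivers all prefixes of length $\ell_0$ to all agents. So every agent holds $\C^*$ from its last step before $t_{s_0+1}$ onward. These are the properties required of $q_*$ in the proof of Lemma~\ref{lem:prog}(c).
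\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:3}}

\begin{IEEEproof}
In (a)--(c) we take $n=1$. For larger $n$, let the costs depend on the first coordinate only.

(a) Let $t_q$ be the last finite endpoint of a period. There are agents $j\ne i$ such that $j$ does not reach $i$ in $[t_q,\infty)$. On the cube $[0,1]$, let $f_j(x)=(x-\theta)^2$ with $\theta\in[0,1]$, and let all other costs vanish. The entire sequence $x_i(t)$ is determined by the finitely many words that $j$ sends before $t_q$. There are only countably many possibilities for these words, so $x_i(t)\to\theta$ fails for some $\theta$.

(b) There is an integer $B$ such that $b(s)\le B$ for infinitely many $s$. Let $\mathcal{G}'$ consist of the two-way links $\{1,2\}$ and $\{3,4\}$, and let $\mathcal{G}''$ consist of $\{2,3\}$ and $\{4,1\}$. Any sequence that uses both graphs infinitely often satisfies Assumption~\ref{as:con}.

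Give all four agents the cost $(x-\theta)^2$ on $[0,1]$. By induction on $t$, they all have the same state, and this state is the same for every sequence of the two graphs. Let $m_\theta(t)$ be the word that they send at time $t$. If the algorithm is correct, their estimate tends to $\theta$.

There are fewer than $2^{B+1}$ words of at most $B$ bits. Hence, among any $2^{B+1}$ values of $\theta$, there are two, $\theta\ne\theta'$, such that $m_\theta(t)=m_{\theta'}(t)$ for infinitely many $t$. Give the parameter $\theta$ to agents $1,2$ and $\theta'$ to agents $3,4$. Use $\mathcal{G}''$ at every second one of these times, and $\mathcal{G}'$ at all other times. By induction, every agent reads the same words as in the symmetric execution for its own parameter. Thus $x_1(t)\to\theta$, whereas the optimal point is $(\theta+\theta')/2$.

(c) Let the links of the two-way path $1,2,\dots,N$ be present exactly at the multiples of $H$. Divide time into blocks $k=0,1,\dots$ of length $T$. An answer obtained by one end of the path cannot affect the other end within the same block.

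Take the cube $[-1,1]$, zero costs at the inner agents, and $f_i(x)=\int_{-1}^x\phi_i$ for $i\in\{1,N\}$. Initially $\phi_i(x)=x$. Let $\psi$ be the even piecewise linear function with values $1,1,-\frac52,0$ at $0,\frac12,\frac34,1$ that vanishes outside $[-1,1]$. It is $14$-Lipschitz and has integral $0$. Put $m=4T+1$, $\eta_k=(112m)^{-k}$ and $c_0=0$.

At the start of block $k$ we maintain the following. The interval $I_k=(c_k-\eta_k,c_k+\eta_k)$ contains no query or estimate produced by an end agent in an earlier block. Both $\phi_i$ have slope $1$ on $I_k$, and $\phi_1+\phi_N$ vanishes at $c_k$.

For $j_1,j_N\in\{0,\dots,m-1\}$, subtract $4\eta_{k+1}j_i\,\psi((x-c_k)/\eta_k)$ from $\phi_i$. This changes neither $f_i$ nor $\phi_i$ outside $I_k$, and it keeps all slopes in $[\frac12,\frac32]$. The zero of the sum moves to
\[
c_{k+1}=c_k+2\eta_{k+1}(j_1+j_N).
\]
The interval $I_{k+1}$ lies within distance $\eta_k/28$ of $c_k$, where both slopes are still $1$. Different values of $j_1+j_N$ give disjoint intervals.

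During block $k$, agent $1$ produces at most $2T$ queries and estimates, and they depend on $j_1$ but not on $j_N$. So for each $j_1$, at most $2T$ values of $j_N$ put one of them in $I_{k+1}$. The same holds with the two ends exchanged. At most $4Tm<m^2$ pairs are excluded, and we choose any other pair.

The functions $\phi_i$ converge uniformly, and their limits agree with all the answers given. The limit problem is regular, and $f$ is $1$-strongly convex with unconstrained minimizer $x^*=\lim c_k\in(-1,1)$. An estimate produced by agent $1$ in block $k$ lies outside $I_{k+1}$, while $|x^*-c_{k+1}|\le\eta_{k+1}/28$. Its error is therefore at least $\eta_{k+1}^2/8$. For $x_1(t)$ we have $k+1=\lceil t/T\rceil$, and $112m\le560T$.

(d) Write $x=(\xi_1,\xi_2,\xi_3)$, and let $f(x)=\xi_2$ and $X_1=[0,1]\times[-1,0]\times[0,1]$. We impose affine constraints as the algorithm runs, and $g_1$ is the supremum of $0$ and of positive multiples of the corresponding affine functions.

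Before answering a query, confine $\xi_3$ to a closed nondegenerate subinterval of its current range that excludes the third coordinate of the query. Then $g_1>0$ at every queried point. Each new affine function can thus be scaled to be $1$-Lipschitz and smaller than $g_1$ at all earlier queries. The earlier values and subgradients then remain correct.

Let $E_k$ be the constraint $\xi_2\ge-4^{-k}\xi_1$ for even $k$, and $\xi_2\ge-4^{-k}(1-\xi_1)$ for odd $k$. Under $E_0,\dots,E_k$ with $k\ge1$, all optimal points have $\xi_1=\frac15$ if $k$ is odd and $\xi_1=\frac45$ if $k$ is even. Start with $E_0$ and $E_1$. Impose the next constraint whenever the first coordinate of the estimate is within $\frac1{10}$ of the current one of these two values.

The final problem has a feasible point, with $\xi_2=0$ and $\xi_3$ in all the nested intervals. Hence $g_1$ is finite and convex, and Assumption~\ref{as:cvx} holds. If finitely many $E_k$ are imposed, the estimates eventually stay at distance at least $\frac1{10}$ from $X^*$. Otherwise they do not converge.
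\end{IEEEproof}

\section{Conclusion}\label{sec:con}

Deterministic anonymous agents that learn their out-degrees can solve convex problems with multiple local constraints on every recurrently connected network, and with finite messages they can do so on no other. A message budget suffices for all these networks if and only if it tends to infinity. With a logarithmic budget, the error eventually decays geometrically in the number of information periods. It remains open whether the deterministic anonymous algorithm can be given a settling index that is independent of the schedule while its messages stay short, and whether the logarithmic gap between Theorem~\ref{thm:2} and Theorem~\ref{thm:3}(c) can be closed.

\section*{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cut}]
We may assume that $\|u\|=1$.

\emph{Ellipsoids.} Here $K=c+A\B$, and (a) holds with $A=\Lambda I$. Let $\xi\in\B$ satisfy $\alpha:=u^T\xi\le\beta$. Add the inequality $(\alpha+1)(\alpha-\beta)/n\le0$ to $\|\xi\|^2\le1$ and complete the square. With $\alpha_0=\frac{1-\beta}{2(n+1)}$, this gives
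\[
\|\xi-\alpha u\|^2+\Big(1+\frac1n\Big)(\alpha+\alpha_0)^2\le1+\frac\beta n+\frac1{4n^2}=1+\frac3{10n^2}=:\gamma^2 .
\]
So we may take
\[
c_+=c-\alpha_0Au,\qquad A_+=\gamma A\Big(I-\big(1-\sqrt{n/(n+1)}\big)uu^T\Big).
\]
Then $\|A_+^Tv\|\le\gamma\|A^Tv\|\le2\|A^Tv\|$. The logarithm of the volume ratio is
\[
\frac n2\ln\gamma^2-\frac12\ln\Big(1+\frac1n\Big)\le\frac3{20n}-\frac{\ln2}{2n}\le-\frac1{6n}.
\]

\emph{Centers of gravity.} Let $c$ and $\Sigma$ be the mean and covariance of a uniform point $x$ of $K$, and let $A=(n+1)\Sigma^{1/2}$. Then $K\subseteq c+A\B$ by \cite[Theorem~4.1]{KLS}. For $K=\Lambda\B$ we have $\Sigma=\Lambda^2I/(n+2)$, which gives (a).

Let $Y=u^T\Sigma^{-1/2}(x-c)$ and $K_+=\{x\in K:Y\le(n+1)\beta\}$, and note that $(n+1)\beta\le\frac1{10}$. Gr\"unbaum's theorem \cite{Gru} gives $\Pr(Y\le0)\in[1/e,1-1/e]$. The variable $Y$ is log-concave with mean $0$ and variance $1$, so its density is at most $1$ \cite[Lemma~5.5]{LV}. Hence
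\[
\frac1e\le\frac{\vol K_+}{\vol K}\le1-\frac1e+\frac1{10}<e^{-1/4}.
\]
Finally, $v^T\Sigma_+v$ is at most the mean of $(v^T(x-c))^2$ over $K_+$, which is at most $e\,v^T\Sigma v$ by the lower bound on the volume. As $\sqrt e<2$, (b) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:census}]
Let $\T$ be the tree of all prefixes of $R_1,\dots,R_N$. Each $\T_i$ grows with time and is contained in $\T$. For a given $\ell$, the tree $\T$ has finitely many nodes of length at most $\ell$, so only finitely many headers of level $\ell$ can occur. Since $b(s)\to\infty$, there is a time after which every word sent has a header of level at least $\ell$. In the next full period, every $R_j[\ell]$ travels along a chain to every agent. Thus the levels tend to infinity, and each node of $\T$ eventually belongs to every $\T_i$.

Every node of $\T$ of length at least $\ell^*$ has one child. If $\ell^*>0$, some node of length $\ell^*-1$ has more than one. So every agent eventually finds $\ell=\ell^*$ and the true names.

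Consider \eqref{eq:bal} with the counts taken from the infinite records. They are finite, because only finitely many words have level at most $L$. The $(a,L)$-words are sent by members of class $a$ only. With the true shares $\pi$, the total number of their copies is $N\pi_a\sigma_a(L)$, and the total number of readings is $N\sum_{a'}\pi_{a'}\rho_{a'a}(L)$. Each copy is read once, so $\pi$ solves the system for every $L\ge\ell^*$.

Choose a period in which all words sent have level at least $\ell^*$, and let $L$ bound their levels. The chains of this period show that the digraph on the names, with an arc $a\to a'$ whenever $\rho_{a'a}(L)>0$, is strongly connected. Let $\pi'$ be any solution for this $L$, and put
\[
\omega=\Big(\max_a\frac{\pi'_a}{\pi_a}\Big)\pi-\pi' .
\]
Then $\omega\ge0$ satisfies the homogeneous equations and has a zero entry. If $\omega_a=0$, then $\sum_{a'}\omega_{a'}\rho_{a'a}(L)=0$, so $\omega$ vanishes at all out-neighbors of $a$. Hence $\omega=0$, and the normalization gives $\pi'=\pi$.

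Let $L^*\ge\ell^*$ be the least $L$ for which the solution is unique. All events counted for $L\le L^*$ appear in finite prefixes of the records, and every agent eventually knows these prefixes. From then on, once $s>L^*$, it selects $L^*$ and obtains $\C^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:prog}]
All phases and payloads in this proof belong to the true run. We first treat full phase numbers.

(a) Whenever an agent $i$ holds $\C^*$, even temporarily, it uses the name $R_i[\ell^*]$, which is that of its class. So a report stored for $(k,a)$ was issued in phase $k$ by a member of $a$. This event is part of the record, and hence every member of $a$ issues the same report in phase $k$.

(b) By Lemma~\ref{lem:census}, all agents enter phase $1$. Suppose that all enter phase $k$. If some agent enters phase $k+2$, it holds a report of phase $k+1$ for every name, and then all agents enter phase $k+1$ by (a).

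Otherwise, from some time on, all agents hold $\C^*$ and are in phase $k$ or $k+1$. Their payloads have bounded length, so they eventually always fit, and they contain all stored reports of phase $k$. In a later period, each of these reports travels along a chain to each agent. Every agent then enters phase $k+1$.

(c) Reports have bounded length, and the phase number in step $s$ is at most $s$. So a payload has $2\log_2s+\mathcal{O}(1)$ bits and eventually always fits. Choose $q_*\ge1$ so that no payload is omitted from time $t_{q_*}$ on, and every agent holds $\C^*$ from its last step before $t_{q_*}$ onward. At time $t_{q_*}$, every agent is in phase at least $1$.

Members of a class need not move at the same speed, so we need the following fact.

\emph{Claim. An agent that reads a payload with phase number at least $k+2$ has already entered phase $k+1$.}

Suppose that an agent of class $a$ reads such a payload in its $s$-th step and has not entered phase $k+1$ in an earlier step. By equality of records, the same is true of every member of $a$. The sender of such a payload holds the report of $a$ for phase $k+1$, so some member of $a$ has entered phase $k+1$ by the time of sending. Let $t'$ be the first time at which a member of $a$ enters phase $k+1$. The $s$-th step of that member occurs no later than $t'$, and the payload it reads there was sent before $t'$. So some member entered phase $k+1$ before $t'$. This contradiction proves the claim.

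Now let $q\ge q_*$, and suppose that all agents are in phase at least $k\ge1$ at time $t_q$. Fix a class $a$ and an agent $i$, and follow a chain in $[t_q,t_{q+1})$ from a member of $a$ to $i$. The first agent holds the report for $(k,a)$, and so does each reader along the chain. Indeed, if the sender is in phase $k$ or $k+1$, the payload contains this report. If the sender is further ahead, the reader has completed phase $k$ by the claim. Thus agent $i$ holds all reports of phase $k$ after (S2) in its last step of the period, and it is in phase at least $k+1$ at time $t_{q+1}$. Induction on $q$ gives (c).

Finally, consider the short version. On a synchronous schedule, the members of a class enter each phase simultaneously. As long as decoding has been correct, an agent can enter phase $k+1$ only after every class has entered phase $k$. So after each round, the phases of any two agents differ by at most $1$, and the words of that round are decoded correctly too. By induction, decoding is always correct and the claim holds. Payloads now have bounded length, so $b(s)\to\infty$ suffices for (a)--(c).
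\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stage}]
\emph{Step 1: bounds on $F$.} The subgradient inequality at $\xd$ gives, for all $x$,
\begin{equation}\label{eq:low}
\frac{f(x)-f^*}N+2^{-p}\|x\|^2\ge-M^2-M\|x\|+2^{-p}\|x\|^2\ge-M^2(1+2^{p-2}).
\end{equation}
Let $x_F$ minimize the strongly convex function $F$, and let $F^*=F(x_F)$. From $F^*\le F(\xd)\le f^*/N+M^2$ and \eqref{eq:low}, we get $2^{-p}\|x_F\|^2-M\|x_F\|\le2M^2$. Hence $\|x_F\|\le2^{p+1}M\le\Lambda$.

On $\B$ we have $\|x-\xd\|\le M$, and so $F(x)\le f^*/N+M^2(2+4^p)$. Together with \eqref{eq:low} and $2^p\ge2M^2$, this yields
\[
F(x)-F^*\le M^2(3+2^{p-2}+4^p)\le2M^24^p\le\Lambda\qquad(x\in\B).
\]
The subgradients of $F_i$ at $0$ have norm at most $M(1+4^p)\le\Lambda$. Also $\Lambda\ge(6n)^3\ge1/\delta$. Define
\[
S=\{x\in\Lambda\B:F(x)\le F^*+\delta/\Lambda\}.
\]
By convexity, $S$ contains $x_F$ and the ball $(1-\theta)x_F+\theta\B$, where $\theta=\delta/\Lambda^2\ge\Lambda^{-3}$.

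\emph{Step 2: invariants.} We show that the following hold at the start of the stage and after each update:
\begin{gather}
y_i\in\partial F_i(z),\qquad\bar r=\bar y,\qquad\|A^Tr_i\|\le\Delta\quad\text{for all }i,\label{eq:i1}\\
S\subseteq K,\qquad\bar y^T(z-x)\le\Delta\quad\text{for all }x\in S.\label{eq:i2}
\end{gather}
Whenever $z=c$, the last inequality follows from the other statements, because $\bar y^T(c-x)=-(A^T\bar r)^TA^{-1}(x-c)\le\Delta$ for $x\in K$. At the start, $z=c=0$ and $\|A^Tr_i\|\le2n\Lambda^2\le\Delta$, so the invariants hold.

Consider a phase that begins with \eqref{eq:i1} and \eqref{eq:i2}. Fix $x\in S$ and put $\xi=A^{-1}(x-c)\in\B$. The stage has not ended, so $\Delta>1/\Lambda$ and $F(x)-F^*\le\delta\Delta$. An agent of class $a$ with flag $0$ has $\|v_i\|\le1+\vartheta_a$ by \eqref{eq:i1}, so it does report $Q(v_i)$.

In case (U1), let $a$ be the chosen name, and define
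\[
h_i(x')=F_i(x')-F_i(z)-y_i^T(x'-z).
\]
These functions are convex and nonnegative, and
\[
\frac1N\sum_ih_i(x)=F(x)-F(z)+\bar y^T(z-x)\le2\Delta .
\]
Class $a$ has $N\pi_a$ members, so one of them satisfies $h_i(x)\le2\Delta/\pi_a$. For this member, $w_i-y_i\in\partial h_i(c)$ gives
\[
d_i^T\xi=\frac{(w_i-y_i)^T(x-c)}\Delta\le\frac{h_i(x)-h_i(c)}\Delta\le\frac2{\pi_a}.
\]
By Lemma~\ref{lem:prog}(a), it issued the report $(1,u_a)$. Thus $\|d_i\|\ge\vartheta_a$ and $u_a=Q(d_i/\|d_i\|)$, which gives
\[
u_a^T\xi\le\beta/2+\delta\le\beta(1-\delta)\le\beta\|u_a\| .
\]
So the cut keeps $x$.

In the other two cases, $\bar r=\bar y$ gives $\bar v=A^T\bar w/\Delta$, where $\bar w\in\partial F(c)$, and $\|\bar u-\bar v\|\le\delta$. In case (U2),
\[
\bar u^T\xi\le\frac{F(x)-F(c)}\Delta+\delta\le2\delta=\frac\beta4<\beta\|\bar u\|,
\]
so the cut again keeps $x$. In both (U1) and (U2), the vectors $z,y_i,r_i$ are unchanged, $\Delta$ doubles, and $\|A^Tr_i\|$ at most doubles by Lemma~\ref{lem:cut}. Hence the invariants persist.

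In case (U3), the new vectors $r_i$ have mean $\Delta A^{-T}\bar v=\bar w$, which is the mean of the new $y_i$. They satisfy $\|A^Tr_i\|\le(\delta+\frac14)\Delta\le\Delta/2$. The set $K$ is unchanged and $z=c$, so the invariants hold with the halved scale.

\emph{Step 3: counting.} Suppose that $k_1$ cuts and $k_2$ updates (U3) have been made. Comparing the volumes in $S\subseteq K$ gives $\Lambda^{-3n}\le\Lambda^ne^{-nk_1/\kappa}$, and so $k_1\le4\kappa\ln\Lambda<8.4\kappa p$. If $\Delta=\Lambda^32^{k_1-k_2}$ still exceeds $1/\Lambda$, then $k_2<k_1+12p$. As $\kappa\ge4$, this implies $k_1+k_2<20\kappa p$. The stage therefore ends with $\Delta\le1/\Lambda$. The invariants at $x=x_F$ now give
\[
F(z_p)-F^*\le\bar y^T(z_p-x_F)\le8^{-p},
\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pen}]
Lemma~\ref{lem:stage} gives $F(z_p)\le F(\xd)+8^{-p}$, that is,
\begin{equation}\label{eq:key}
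\frac{f(z_p)-f^*+4^pV(z_p)}N+2^{-p}\|z_p\|^2\le2^{-p}\|\xd\|^2+8^{-p}\le\frac{\varepsilon_p}N .
\end{equation}
Hence $f(z_p)-f^*\le\varepsilon_p$. Combining \eqref{eq:key} with \eqref{eq:low} gives $4^pV(z_p)/N\le M^2(2+2^{p-2})\le2M^22^p$, and so $V(z_p)\le\varepsilon_p$.

Under Assumption~\ref{as:pen}, the inequality $4^p\ge2\lambda$ implies
\[
f(z_p)-f^*+4^pV(z_p)\ge\lambda V(z_p)\ge0 .
\]
Then \eqref{eq:key} yields both $\|z_p\|^2\le\|\xd\|^2+4^{-p}$ and $\lambda V(z_p)\le\varepsilon_p$. The latter gives $f(z_p)-f^*\ge-\lambda V(z_p)\ge-\varepsilon_p$.
\end{IEEEproof}

\end{document}
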